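# Finite Model Property and Bisimulation in the Finite for LFD with Common Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of functional dependence LFD of Baltag and van Benthem can pool the information carried by several variables, but it cannot refer to the information they share. We study LFD over teams in which some variables are constrained to be *common variables*. The constraint $x=Y\sqcap Z$ says that the values of $x$ identify the connected components of the relation "agree on $Y$ or agree on $Z$". Constraints may be nested or circular, and constrained variables may occur anywhere in local dependence atoms.

We prove two theorems for every finite vocabulary and every set of such constraints. First, LFD has the finite model property over the models of the constraints, with a doubly exponential bound. Satisfiability, with the constraints part of the input, is ExpTime-complete. Second, over the *finite* models of the constraints, LFD is exactly the bisimulation-invariant fragment of first-order logic. This appears to be new even without constraints, and its proof uses a theorem of Otto on the guarded fragment. The construction behind both results contains Koudijs's finite model theorem and the Pudlák–Tůma theorem on finite partition lattices as special cases.

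## 1 Introduction

Baltag and van Benthem [2] designed LFD as a minimal logic of dependence between variables. Its formulas are evaluated at one assignment of a fixed team. They can say that the current values of some variables settle the value of another variable, or the truth of a formula. Koudijs [11] proved that LFD has the finite model property (FMP), using Herwig's theorem on extending partial isomorphisms. He and, independently, Grädel and Pützstück [9] also found bisimulations that characterize LFD inside first-order logic.

This leaves two questions. The first is whether the characterization holds over finite teams, such as database tables. The known proof passes through saturated models. The second concerns the scope of the theory. A variable partitions the team, and partitions form a lattice. LFD has one of the two lattice operations, which pools information. The other extracts *common* information. It is the operation behind common knowledge, and it is not first-order definable. Does the finite model theory of LFD survive when both operations are available, inside dependence atoms as well as quantifiers?

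We answer both questions positively. Common variables are specified by a set $\Gamma$ of constraints, and a $\Gamma$-model is a dependence model that satisfies them (Definition 1.2).

**Theorem A.** *Let an LFD-formula $\varphi$ and a set of constraints $\Gamma$ have total length $n$. If $\varphi$ is satisfiable in a $\Gamma$-model, then it is satisfiable in one of size $2^{2^{O(n\log n)}}$. Deciding this, given $\varphi$ and $\Gamma$, is ExpTime-complete.*

**Theorem B.** *Fix a finite vocabulary and a set $\Gamma$ of constraints over it. A first-order formula is invariant under dependence bisimulations between finite $\Gamma$-models if and only if it is equivalent to an LFD-formula over finite $\Gamma$-models.*

The difficulty comes from dependence atoms that mention common variables. Suppose $x=Y\sqcap Z$, and another variable $z$ determines $x$. Then assignments that agree on $z$ must be joined by a path of $Y$-steps and $Z$-steps. Models are thus forced to contain cycles, and unravelling them into trees destroys the constraints. Even when all assignments satisfy the same formulas, constructing a finite model includes the problem of embedding a finite lattice into a finite partition lattice. That problem was posed by Whitman in 1946 and solved by Pudlák and Tůma [13]. In our setting the lattice of dependencies also varies between assignments.

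The closest earlier work is the following.

- Van Benthem, ten Cate and Koudijs [5] relate LFD to the guarded fragment by translations that preserve satisfiability.
- Baltag and Smets [3] prove decidability for an epistemic version of LFD with modalities for common distributed knowledge. Their dependence atoms compare only groups of agents. Shi [16] studies arbitrarily nested common and distributed knowledge modalities.
- Global dependencies between lattice terms are the partition dependencies of [7].
- Characterizations over finite models are known for modal logic [15], for the guarded fragment [12], and for common knowledge [6].

Our construction borrows three ideas. Using closed sets as coordinates goes back to Armstrong [1]. The rapidly decreasing weights resemble those in Dilworth's embedding of finite lattices into geometric lattices [8]. Truncated terms with stamps come from Rosati's finite chase [14], as developed by Bárány, Gottlob and Otto [4]. The proof of the FMP is self-contained. The proof of Theorem B uses one external result, Theorem 3.1.

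Throughout, $(V,\tau)$ is a finite vocabulary, with variables $V$ and relation symbols $\tau$. We omit braces around singletons.

**Definition 1.1 (LFD).** Formulas are given by
$$\varphi::=P\mathbf x\mid D_Xy\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbb D_X\varphi,$$
where $P\in\tau$, $X\subseteq V$ and $y\in V$. A *dependence model* is a $\tau$-structure $M$ with a nonempty team $A\subseteq M^V$. Write $s=_Xt$ if $s$ and $t$ agree on $X$. Relational atoms and Boolean connectives have their usual meaning, and for $s\in A$:

- $s\models D_Xy$ iff every $t\in A$ with $s=_Xt$ has $s=_yt$;
- $s\models\mathbb D_X\varphi$ iff every $t\in A$ with $s=_Xt$ satisfies $\varphi$.

We also regard a dependence model as a $(\tau\cup\{A\})$-structure, with $A$ a $|V|$-ary relation. A *first-order formula* means a formula of this signature with free variables in $V$. It is evaluated at assignments in the team.

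**Definition 1.2 (Common Variables).** A *constraint* is an expression $x=Y\sqcap Z$ with $x\in V$ and $Y,Z\subseteq V$. A team satisfies it if $=_x$ is the transitive closure of the union of $=_Y$ and $=_Z$. A *$\Gamma$-model* is a dependence model whose team satisfies every constraint in $\Gamma$.

Every team can be expanded by a new variable satisfying $x=Y\sqcap Z$. Hence finitely many nested terms, such as $\{x_1\sqcap x_2,\,x_3\}\sqcap x_4$, can always be named by variables. Theorem A therefore covers the extension of LFD by all such terms. Taking $\Gamma=\emptyset$ gives ordinary LFD.

**Definition 1.3 (Relational Models).** A *relational $\Gamma$-model* is a nonempty set $W$ of worlds with an equivalence relation $\sim_X$ for each $X\subseteq V$. Each world $w$ carries a closure operator $\mathrm{cl}_w$ on $V$ and truth values for the atoms $P\mathbf x$. We require:

- **(R1)** $\sim_\emptyset$ is universal.
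- **(R2)** If $w\sim_Xw'$, then $\mathrm{cl}_w(X)=\mathrm{cl}_{w'}(X)$, the two worlds agree on relational atoms with variables in $X$, and $w\sim_Yw'$ for all $Y\subseteq\mathrm{cl}_w(X)$.
- **(R3)** For each constraint $x=Y\sqcap Z$ in $\Gamma$, the relation $\sim_x$ is the transitive closure of $\sim_Y\cup\sim_Z$, and
$$\mathrm{cl}_w(x)=\bigcap_{w'\sim_xw}\big(\mathrm{cl}_{w'}(Y)\cap\mathrm{cl}_{w'}(Z)\big).$$

Here $D_Xy$ holds at $w$ iff $y\in\mathrm{cl}_w(X)$, and $\mathbb D_X$ is the modality for $\sim_X$.

Without (R3), these are essentially the general relational models of [2]. Every $\Gamma$-model is a relational $\Gamma$-model, with $\mathrm{cl}_s(X)=\{y:s\models D_Xy\}$. The inclusion $\supseteq$ in (R3) holds because a variable determined both by $Y$ and by $Z$ throughout an $x$-class cannot change along a path in that class.

**Definition 1.4 (Bisimulation).** A *dependence bisimulation* between two relational models is a nonempty relation with the following properties. Related worlds agree on all atoms $P\mathbf x$ and $D_Xy$. If $w$ is related to $w'$, then every $v\sim_Xw$ is related to some $v'\sim_Xw'$, and conversely.

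This is the formulation of [9], which Koudijs [11] shows equivalent to his own. Bisimulations are total, by (R1), and preserve LFD-formulas.

Write $w\equiv_pw'$ if the worlds satisfy the same formulas with at most $p$ nested quantifiers $\mathbb D_X$. There are finitely many $\equiv_p$-classes, each defined by a formula. Consequently, if $w\equiv_{p+1}w'$ and $v\sim_Xw$, then $v\equiv_pv'$ for some $v'\sim_Xw'$.

### 1.1 Type Models

Fix $\varphi$ and $\Gamma$, and let $V$ consist of the variables occurring in them. Let $\mathcal X$ consist of $\emptyset$, the singletons, the sets occurring in $\Gamma$ or as subscripts in $\varphi$, and the variable sets of the relational atoms of $\varphi$. Let $\Phi$ consist of the subformulas of $\varphi$ and all $D_Xy$ with $X\in\mathcal X$. For $w\subseteq\Phi$ put $w^X=\{y:D_Xy\in w\}$.

A *type* is a set $w\subseteq\Phi$ such that:

- it respects the Boolean connectives, and contains $\psi$ whenever it contains $\mathbb D_X\psi$;
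- $X\subseteq w^X$, and $Y\subseteq w^X$ implies $w^Y\subseteq w^X$, for $X,Y\in\mathcal X$;
- $x\in w^Y\cap w^Z$ for each constraint $x=Y\sqcap Z$.

**Definition 1.5 (Type Models).** A *type model* is a set of types with equivalence relations $\sim_X$, for $X\in\mathcal X$, satisfying:

- **(T1)** If $w\sim_Xw'$, the two types agree on the formulas $D_Xy$, the formulas $\mathbb D_X\psi$, and the relational atoms with variable set $X$. Also $w\sim_Yw'$ for all $Y\in\mathcal X$ with $Y\subseteq w^X$.
- **(T2)** If $\mathbb D_X\psi\in\Phi\setminus w$, then $\psi\notin w'$ for some $w'\sim_Xw$.
- **(T3)** For each constraint $x=Y\sqcap Z$, the relation $\sim_x$ is contained in the transitive closure of $\sim_Y\cup\sim_Z$.
- **(T4)** For each such constraint and each $y\notin w^x$, some $w'\sim_xw$ has $y\notin w'^Y\cap w'^Z$.

**Proposition 1.1.** *If $\varphi$ is satisfiable in a $\Gamma$-model, it belongs to a type of some type model. If it belongs to such a type, it is satisfiable in a relational $\Gamma$-model with at most $2^{|\Phi|}$ worlds.*

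*Proof.* Given a $\Gamma$-model, take the types of its assignments. Let $\sim_X$ be the transitive closure of the image of $=_X$. Condition (T1) holds for pairs in this image. It passes to the transitive closure because $w^X$ stays constant. Conditions (T2) and (T3) are immediate. For (T4), let $s$ realize $w$, and choose $t=_xs$ with $t(y)\neq s(y)$. Some $Y$-step or $Z$-step on a path from $s$ to $t$ changes $y$. Its starting point supplies $w'$.

Given a type model, restrict it to the $\sim_\emptyset$-class of a type containing $\varphi$. This class is closed under all the relations, by (T1). Let $\mathrm{cl}_w(Y)$ be the least superset of $Y$ that contains $w^X$ whenever it contains $X\in\mathcal X$. Then $\mathrm{cl}_w(X)=w^X$ for $X\in\mathcal X$.

For arbitrary $Y$, put $w\sim_Yw'$ iff $w\sim_Xw'$ for all $X\in\mathcal X$ contained in $\mathrm{cl}_w(Y)$. By (T1), this agrees with the given relation when $Y\in\mathcal X$. It also implies that the closure rules inside $\mathrm{cl}_w(Y)$ are the same at $w$ and $w'$. Hence $\sim_Y$ is an equivalence relation. Interpret relational atoms by membership. Now (R2) follows from (T1). Condition (R3) follows from (T1), (T3), (T4) and the definition of types. By induction, using (T1) and (T2), a formula of $\Phi$ holds at $w$ iff it belongs to $w$. ∎

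## 2 Finite Model Property

Fix a finite relational $\Gamma$-model $W$ and a world $w_0$. We construct a finite $\Gamma$-model bisimilar to $W$.

Assignments will come from long tuples, and the value of a variable will be a subtuple. Dependence then becomes inclusion between sets of positions. These sets vary between assignments. This prevents $Y$ and $Z$ from sharing more information than the constraints allow.

Let $k=|V|$, $J_0=\{1,\dots,2(k+1)^k\}$, $J=J_0\cup\{0\}$ and $m=|J|$. The elements of $J$ are *positions*. The set $K=\mathrm{cl}_w(\emptyset)$ does not depend on $w$. Put
$$g(C)=2(k+1)^{k-|C\setminus K|}.$$
Define integer weights $\mu_w$ on the $\mathrm{cl}_w$-closed sets by downward recursion, so that
$$\sum_{C'\supseteq C}\mu_w(C')=g(C)\quad\text{for every closed }C.\tag{1}$$
The total weight is $g(K)=|J_0|$.

**Lemma 2.1.** *All weights are at least $2$. If $w\sim_Xw'$ and $E=\mathrm{cl}_w(X)$, then for every $F\subseteq E$,*
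$$\sum_{C\cap E=F}\mu_w(C)=\sum_{C\cap E=F}\mu_{w'}(C).$$

*Proof.* We have $\mu_w(V)=g(V)\geq2$. Let $C\neq V$, and assume the claim for larger closed sets. Each of these contains $\mathrm{cl}_w(C\cup\{y\})$ for some $y\notin C$. By (1), their total weight is at most $k\,g(C)/(k+1)$. Hence $\mu_w(C)\geq g(C)/(k+1)\geq2$.

By (R2), the closed subsets of $E$ are the same at $w$ and $w'$. Both sums vanish unless $F$ is one of them. If $\nu(F)$ denotes either sum, (1) gives $\sum_{F\subseteq F'\subseteq E}\nu(F')=g(F)$ for closed $F$. These equations determine $\nu$. ∎

**Definition 2.1 (Patterns).** A *pattern over $w$* is a pair $\delta=(w,c)$, where $c$ labels the positions in $J_0$ with $\mathrm{cl}_w$-closed sets and uses each $C$ exactly $\mu_w(C)$ times. For $X\subseteq V$ and $T\subseteq J$, put
$$T_X(\delta)=\{0\}\cup\{j\in J_0:X\not\subseteq c(j)\},\qquad V_T(\delta)=\bigcap_{j\in J_0\setminus T}c(j),$$
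where an empty intersection is $V$. For a second pattern $\delta'=(w',c')$, define:

- $\delta\sim_X\delta'$ iff $w\sim_Xw'$ and $c(j)\cap\mathrm{cl}_w(X)=c'(j)\cap\mathrm{cl}_w(X)$ for all $j\in J_0$;
- $\delta\approx_T\delta'$ iff $V_T(\delta)=V_T(\delta')$ and $\delta\sim_{V_T(\delta)}\delta'$.

These are equivalence relations. Observe that $T_X=\{0\}\cup\bigcup_{x\in X}T_x$. Also $T_X\neq J$, since some position has label $V$.

**Lemma 2.2.** *Let $\delta=(w,c)$ and $E=\mathrm{cl}_w(X)$.*

*(a) If $\delta\sim_X\delta'$ and $Y\subseteq E$, then $\delta\sim_Y\delta'$ and $T_Y(\delta')=T_Y(\delta)\subseteq T_X(\delta)$.*

*(b) The relation $\approx_\emptyset$ is universal, and $\approx_T$ implies $\approx_S$ for $S\subseteq T$. For $T=T_X(\delta)$, we have $\delta\approx_T\delta'$ iff $\delta\sim_X\delta'$.*

*(c) If $w\sim_Xw'$, there is a pattern $(w',c')\sim_X\delta$. At any two chosen positions $j\in J_0$ we may require $c'(j)=c(j)\cap E$.*

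*(d) If $y\notin E$, some $\delta'\sim_X\delta$ has $T_y(\delta')\neq T_y(\delta)$.*

*Proof.* Part (a) follows from (R2) and the definitions.

For (b), every closed set occurs as a label. Hence $V_\emptyset(\delta)=K$, and $V_T(\delta)=E$ when $T=T_X(\delta)$. Together with (a), this gives the first and last claims. If $S\subseteq T$ and $\delta\approx_T\delta'$, then $V_S(\delta)$ and $V_S(\delta')$ lie inside $V_T(\delta)$. The labels of the two patterns agree inside that set. So $V_S(\delta)=V_S(\delta')$, and (a) applies.

For (c), distribute the labels $C$ of $w'$ with $C\cap E=F$ over the positions with $c(j)\cap E=F$. Lemma 2.1 says that the numbers match, and that $F$ itself is available at least twice.

For (d), exchange the labels of a position labelled $E$ and a position labelled $V$. ∎

Given a constraint $x=Y\sqcap Z$, a *step* passes from a pattern $\delta$ to a pattern $\delta'\sim_X\delta$, for a specified $X\in\{Y,Z\}$. We allow $\delta'=\delta$. The step *drops* the positions outside $T_X(\delta)$. By (R3) and Lemma 2.2(a), steps stay in one $\sim_x$-class and never drop a position of $T_x$. A *walk* is a finite sequence of steps.

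**Lemma 2.3.** *Let $x=Y\sqcap Z$ belong to $\Gamma$. Any two $\sim_x$-related patterns are joined by a walk. Every pattern $\delta$ lies on a closed walk that drops each position outside $T_x(\delta)$ at least once.*

*Proof.* Write $\delta=(w,c)$ and $E=\mathrm{cl}_w(x)$. Suppose that $c(i)\cap E=c(j)\cap E$. We first join $\delta$ to the pattern obtained by transposing $i$ and $j$.

By (R3), there is a path of $Y$-steps and $Z$-steps in $W$ that starts at $w$ and visits its entire $\sim_x$-class. Insert a stationary $Y$-step and a stationary $Z$-step at each world. Lift this path to a walk from $\delta$, using Lemma 2.2(c) with the positions $i,j$. By the equation in (R3), their final labels are $c(i)\cap E$ and $c(j)\cap E$. These are equal, so the final pattern is fixed by the transposition. Transposing the whole walk gives a walk from the transposed pattern to the same endpoint.

Now let $\delta'\sim_x\delta$. By (R3) and Lemma 2.2(c), some walk leads from $\delta'$ to a pattern over $w$. This pattern differs from $\delta$ by a permutation of $J_0$ that preserves the map $j\mapsto c(j)\cap E$. Such a permutation is a product of transpositions of the kind just treated. This proves the first claim.

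Finally, let $j\notin T_x(\delta)$, so that $E\subseteq c(j)$. Transposing $j$ with a position labelled $V$ gives a pattern in the same $\sim_x$-class. We can walk there, drop $j$ by a stationary step, and return. Do this for each $j$. ∎

We next define the objects that occupy the positions. A *stamp* is an integer between $0$ and $2(m+m^2)+1$. Fix a pattern $\delta_0$ over $w_0$.

**Definition 2.2 (Records and Chains).** A record is a triple $a=(\sigma_a,\delta_a,\eta_a)$, consisting of a stamp, a pattern and a *memory*. A chain $\xi$ is a partial map from $J$ to records, and has an associated pattern $\delta(\xi)$. Records and chains are generated by these rules.

1. The empty map is a chain, with pattern $\delta_0$. The *root* $(0,\delta_0,\emptyset)$ is a record.
2. Let $\eta$ be a chain with domain $T$, and let $\delta\approx_T\delta(\eta)$. Let $\sigma\neq0$ be a stamp carried by no entry of $\eta$ and by no entry of their memories. Then $(\sigma,\delta,\eta)$ is a record.
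3. A nonempty partial map $\xi$ is a chain if it has an entry $a$ such that $\xi(j)=\eta_a(j)$ whenever $\xi(j)\neq a$. We call $a$ its *leader* and put $\delta(\xi)=\delta_a$.

Records are finite terms. The leader has all other entries as proper subterms, so it is unique. Rule 2 excludes at most $m+m^2$ nonzero stamps. Among the entries of a chain, call $b$ *older* than $a$ if $b$ is a proper subterm of $a$.

**Lemma 2.4.** *Let $\xi$ be a chain.*

*(a) Every restriction $\xi{\restriction}S$ is a chain, and $\delta(\xi{\restriction}S)\approx_S\delta(\xi)$.*

*(b) Its distinct entries are linearly ordered by age. If $\xi(j)$ is older than $a=\xi(i)$, then $\eta_a(j)=\xi(j)$.*

*(c) Distinct entries have distinct stamps. An entry $b$ is older than an entry $a$ iff some entry of $\eta_a$ has stamp $\sigma_b$.*

*Proof.* Part (a) is clear if $S$ is empty or the leader $a$ survives the restriction. Otherwise $\xi{\restriction}S=\eta_a{\restriction}S$. Apply induction to $\eta_a$, then rule 2 and Lemma 2.2(b).

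For (b), apply (a) to sets of two positions. For (c), an older entry occurs in $\eta_a$ by (b), so its stamp differs from $\sigma_a$. If $b$ equals $a$ or is younger, the stamp condition for $b$ excludes $\sigma_b$ from $\eta_a$. ∎

The *age order* of a chain is the resulting total preorder on its domain. A chain is *full* if its domain is $J$. Define truncations of records by
$$a^{[0]}=(\sigma_a,\delta_a),\qquad a^{[n+1]}=(\sigma_a,\delta_a,\eta_a^{[n]}),$$
where chains are truncated entrywise. Fix $N\geq1$. A *row* is a tuple $\xi^{[N]}$ with $\xi$ a full chain. There are finitely many rows.

By Lemma 2.4(c), a truncated chain determines the age order, and hence the pattern of the leader. So each row $u$ has a well-defined pattern $\delta(u)$, over a world $w(u)$. We abbreviate $T_X(\delta(u))$ to $T_X(u)$.

**Lemma 2.5.** *Let $u$ be a row.*

*(a) If a row $u'$ agrees with $u$ on $T_X(u)$, then $\delta(u')\sim_X\delta(u)$.*

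*(b) Every pattern $\delta'\sim_X\delta(u)$ is the pattern of a row agreeing with $u$ on $T_X(u)$.*

*(c) Let $x=Y\sqcap Z$ belong to $\Gamma$. Every row agreeing with $u$ on $T_x(u)$ is joined to $u$ by a sequence of rows in which consecutive rows agree on $T_Y$ or on $T_Z$.*

*(d) For nonempty $T\subseteq J$, there is a row $u^*$ that agrees with $u$ on $T$ and all of whose entries occur in $u{\restriction}T$.*

*Proof.* Write $u=\xi^{[N]}$.

(a) Write $u'=\xi'^{[N]}$ and $T=T_X(u)$. The chains $\xi{\restriction}T$ and $\xi'{\restriction}T$ have the same truncation, hence the same pattern. Apply Lemmas 2.4(a) and 2.2(b).

(b) Put $T=T_X(u)$. Since $\delta'\approx_T\delta(\xi{\restriction}T)$, there is a record $(\sigma,\delta',\xi{\restriction}T)$. Put it in all positions outside $T$ and keep the other entries. As $T\neq J$, it leads the resulting chain.

(c) Let the second row be $\xi'^{[N]}$. The operation in (b) lifts any walk of patterns to full chains, without changing the entries in $T_x(u)$. By (a) and Lemma 2.3, we may therefore assume $\delta(\xi)=\delta(\xi')$.

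Follow the closed walk of Lemma 2.3 from both chains simultaneously, using the same new stamp on both sides at each step. There are enough stamps for this. The entries in $T_x(u)$ always have equal $N$-truncations. New records always have equal $0$-truncations. Once the two chains have equal $n$-truncations, all subsequent new records have equal $(n+1)$-truncations. Each traversal of the walk replaces every entry outside $T_x(u)$. So after $N+1$ traversals the two chains give the same row.

(d) Fill the positions outside $T$ with the leader of $\xi{\restriction}T$. The result is a chain by rule 3. ∎

Part (d) will let us transfer connectivity to other structures. With Section 3 in mind, we describe the passage from rows to assignments in that generality.

**Definition 2.3 (Tables).** The *profile* of a row with pattern $(w,c)$ lists $\mathrm{cl}_w$, the relational atoms true at $w$, and $c$. It also says whether the row is *initial*, that is, constant with the truncated root as its entry. All profiles lie in a finite set depending only on $(V,\tau)$.

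A *table* is a structure with pairwise disjoint $J$-ary relations $R_\pi$, one for each possible profile $\pi$. The tuples in $R_\pi$ are its rows of profile $\pi$. The sets $T_X(r)$ are read from the profile of $r$. The rows constructed above form a table $\mathfrak B_N(W,\delta_0)$, whose universe is the set of their entries.

A *matching* between tables is a nonempty relation $\frown$ between their rows with the following properties. Related rows have the same profile and the same equalities between entries. If $r\frown u$ and $T\subseteq J$, then every row agreeing with $r$ on $T$ is related to a row agreeing with $u$ on $T$, and conversely.

For a table $\mathfrak C$ and a row $r_0$, define a dependence model $I(\mathfrak C,r_0)$ as follows. Each row $r$ with $r(0)=r_0(0)$ contributes the assignment
$$\hat r(x)=\big(x,\ r{\restriction}T_x(r)\big).$$
The domain consists of these values. A relation $P$ consists of the tuples $\hat r(\mathbf x)$ for which the profile of $r$ lists $P\mathbf x$.

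**Proposition 2.1.** *Let $\frown$ be a matching between $\mathfrak C$ and $\mathfrak B_N(W,\delta_0)$, and let $r_0$ be a row of $\mathfrak C$. Then $I(\mathfrak C,r_0)$ is a $\Gamma$-model. The pairs $(\hat r,w(u))$ with $r\frown u$ and $r(0)=r_0(0)$ form a dependence bisimulation with $W$.*

*Proof.* Taking $T=\emptyset$ shows that every row is matched. Consider only rows of $\mathfrak C$ with entry $r_0(0)$ at position $0$, and let $r\frown u$. We claim that
$$\hat r=_X\hat r'\quad\text{iff}\quad r\text{ and }r'\text{ agree on }T_X(r).\tag{2}$$
The forward direction is immediate. Conversely, match $r'$ with a row $u'$ agreeing with $u$ on $T_X(u)$. Then $\delta(u')\sim_X\delta(u)$ by Lemma 2.5(a). Hence $T_x(r')=T_x(r)$ for all $x\in X$, which gives (2).

This argument also proves the forth clause. For the back clause, let $w'\sim_Xw(u)$. Lemmas 2.2(c) and 2.5(b) give a row over $w'$ that agrees with $u$ on $T_X(u)$. Transfer it along the matching and apply (2).

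For relational atoms, suppose $\hat r\models P\mathbf x$. Values are tagged with their variables, so some $r'$ with $\hat r'(\mathbf x)=\hat r(\mathbf x)$ lists $P\mathbf x$. The argument for the forth clause and (R2) give $w(u)\models P\mathbf x$. The converse holds by definition.

For dependence atoms, if $y\in\mathrm{cl}_{w(u)}(X)$, then $T_y(r)\subseteq T_X(r)$, so $\hat r\models D_Xy$ by (2). Otherwise Lemmas 2.2(d) and 2.5(b), with the matching, give $r'$ such that $\hat r'=_X\hat r$ and $T_y(r')\neq T_y(r)$. Then $\hat r'(y)\neq\hat r(y)$.

It remains to check a constraint $x=Y\sqcap Z$. Since $D_Yx$ and $D_Zx$ hold everywhere, both $=_Y$ and $=_Z$ imply $=_x$. Suppose conversely that $\hat r_1=_x\hat r_2$, and put $T=T_x(r_1)$. Choose matched rows $u_1,u_2$ that agree on $T$. Since $0\in T$, Lemma 2.5(d) gives a row $u^*$ that agrees with both on $T$ and has no other entries.

By Lemma 2.5(c), both $u_i$ are joined to $u^*$. Transfer these paths to $\mathfrak C$. We obtain paths of $Y$-steps and $Z$-steps from $r_i$ to rows $r_i^*\frown u^*$. The paths do not change the entries in $T$, so $r_1^*$ and $r_2^*$ agree there. For each $j\notin T$, some $j'\in T$ has $u^*(j)=u^*(j')$, and both $r_i^*$ satisfy the same equality. Thus $r_1^*=r_2^*$, and the two paths meet. ∎

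**Theorem 2.1 (Finite Representation).** *Every finite relational $\Gamma$-model $W$ is bisimilar to a finite $\Gamma$-model. For $k\geq2$ variables, its size can be taken to be at most $(2|W|)^{2^{O(k\log k)}}$.*

*Proof.* Apply Proposition 2.1 with $N=1$ and the identity matching. There are at most $|W|2^{km}$ patterns. If $L$ is the number of pairs of a stamp and a pattern, there are at most $(L+1)^{m(m+1)}$ rows. Each contributes at most $k$ values. Finally, $m=2(k+1)^k+1$. ∎

**Corollary 2.1 (Finite Model Property).** *If $\varphi$ and $\Gamma$ have total length $n$ and $\varphi$ is satisfiable in a $\Gamma$-model, then it is satisfiable in one of size $2^{2^{O(n\log n)}}$.*

*Proof.* Combine Proposition 1.1 and Theorem 2.1, using $k\leq n$ and $|\Phi|=O(n^2)$. ∎

The complexity assertion of Theorem A is proved in the appendix.

To recover the Pudlák–Tůma theorem, let $V$ be a finite lattice. Take one world, with $\mathrm{cl}(X)=\{y:y\leq\bigvee X\}$. Let $\Gamma$ contain $x=y\sqcap z$ whenever $x$ is the meet of $y$ and $z$. In the finite team given by Theorem 2.1, sending $x$ to $=_x$ embeds the dual of $V$ into the lattice of equivalence relations.

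## 3 Characterization

We now show that a bisimulation-invariant first-order formula cannot distinguish finite $\Gamma$-models that agree to sufficiently large modal depth. We compare their tables as guarded structures. Proposition 2.1 then allows us to replace the tables by guarded bisimilar ones without losing the constraints.

Recall that a set in a relational structure is *guarded* if it is a singleton or lies within a tuple of some relation. A *guarded $\ell$-bisimulation* is a sequence $B_0,\dots,B_\ell$ of nonempty sets of partial isomorphisms with the following property. For every $f\in B_{i+1}$ and every guarded set $G$ in the first structure, some $f'\in B_i$ is defined on $G$ and agrees with $f$ on their common domain. The same is required of the inverse maps. A *guarded bisimulation* is a single nonempty set with this property in relation to itself.

A structure guarded bisimilar to a table is a table. A guarded bisimulation between tables induces a matching: relate $r$ to $u$ if one of its maps sends $r$ to $u$.

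Otto proves the characterization of the guarded fragment over finite structures by establishing the following statement.

**Theorem 3.1 (Otto [12]).** *For every finite relational signature and every $q$, there is an $\ell$ with the following property. If finite structures $\mathfrak B,\mathfrak B'$ are guarded $\ell$-bisimilar, then they are guarded bisimilar, respectively, to finite structures $\mathfrak C,\mathfrak C'$ that satisfy the same first-order sentences of quantifier rank at most $q$.*

Let $W,W'$ be finite relational $\Gamma$-models with $w_0\equiv_{p^*}w_0'$. The number $p^*$ will be chosen below, and all indices $p$ are at most $p^*$. Choose base patterns $\delta_0,\delta_0'$ with the same labelling. This is possible because the weights depend only on the closure operator.

For patterns, write $(w,c)\equiv_p(w',c')$ if $w\equiv_pw'$ and $c=c'$. These relations have the following extension property:
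$$\text{if }\delta\equiv_{p+1}\delta'\text{ and }\varepsilon\approx_T\delta,\text{ then some }\varepsilon'\approx_T\delta'\text{ has }\varepsilon\equiv_p\varepsilon'.\tag{3}$$
Indeed, let $\varepsilon=(v,d)$, let $\delta'$ lie over $w'$, and put $X=V_T(\delta)$. Choose $v'\sim_Xw'$ with $v\equiv_pv'$, and take $\varepsilon'=(v',d)$.

**Definition 3.1 (Similar Chains).** For records, $a\equiv_{0,p}a'$ means that $\delta_a\equiv_p\delta_{a'}$ and that both or neither are roots. Next, $a\equiv_{n+1,p}a'$ means that $a\equiv_{0,p}a'$ and $\eta_a\equiv_{n,p}\eta_{a'}$. For chains, $\xi\equiv_{n,p}\xi'$ means that they have the same domain and age order, and that corresponding entries are $\equiv_{n,p}$-related.

These relations become weaker when either index decreases. Put $e_{-1}=0$ and $e_n=m(e_{n-1}+1)$.

**Lemma 3.1.** *If $\xi\equiv_{n+1,\,p+e_n}\xi'$ and a chain $\rho$ extends $\xi$, then some chain $\rho'$ extending $\xi'$ satisfies $\rho\equiv_{n,p}\rho'$.*

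*Proof.* We use induction on $n$. If $\xi$ is empty, let $\rho_0,\rho_0'$ be empty. Otherwise let $a,a'$ be the leaders of $\xi,\xi'$. Let $\rho_0$ be the part of $\rho$ whose entries are equal to or older than $a$. On its domain put
$$\rho_0'(j)=\begin{cases}a'&\text{if }\rho(j)=a,\\ \eta_{a'}(j)&\text{otherwise.}\end{cases}$$
By Lemma 2.4(b) and the similarity of $\eta_a$ and $\eta_{a'}$, this is a chain extending $\xi'$. Moreover $\rho_0\equiv_{n,\,p+e_n}\rho_0'$.

List the remaining distinct entries of $\rho$ from oldest to youngest as $h_1,\dots,h_t$, where $t\leq m$. Let $\rho_i$ be the part of $\rho$ up to and including $h_i$. Given $\rho_{i-1}\equiv_{n,p'}\rho_{i-1}'$, we construct an extension $\rho_i'$ such that
$$\rho_i\equiv_{n,\,p'-e_{n-1}-1}\rho_i'.$$

If $h_i$ is the root, then $\rho_{i-1}$ is empty, and we let $h_i'$ be the other root. Otherwise, note that $\eta_{h_i}$ extends $\rho_{i-1}$.

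- If $n>0$, put $\eta=\eta_{h_i}$. The induction hypothesis gives $\eta'$ extending $\rho_{i-1}'$ with $\eta\equiv_{n-1,\,p'-e_{n-1}}\eta'$.
- If $n=0$, put $\eta=\rho_{i-1}$ and $\eta'=\rho_{i-1}'$.

Let $T$ be the domain of $\eta$. In both cases $\delta_{h_i}\approx_T\delta(\eta)$ and $\delta(\eta)\equiv_{p'-e_{n-1}}\delta(\eta')$. By (3), some $\varepsilon'\approx_T\delta(\eta')$ satisfies $\delta_{h_i}\equiv_{p'-e_{n-1}-1}\varepsilon'$. Choose a record $h_i'=(\sigma,\varepsilon',\eta')$.

Placing $h_i'$ at the positions of $h_i$ gives the required chain $\rho_i'$. The total loss in the second index is at most $m(e_{n-1}+1)=e_n$. Take $\rho'=\rho_t'$. ∎

**Proposition 3.1.** *For every $\ell$ there are $N$ and $p^*$, depending only on $\ell$ and $|V|$, such that $\delta_0\equiv_{p^*}\delta_0'$ implies that $\mathfrak B_N(W,\delta_0)$ and $\mathfrak B_N(W',\delta_0')$ are guarded $\ell$-bisimilar.*

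*Proof.* Put $p_0=0$, $p_{n+1}=p_n+e_n$, $p^*=p_{\ell+1}$ and $N=\ell+2$. For $n\leq\ell+1$, let $F_n$ consist of the maps
$$\xi(j)^{[N]}\longmapsto\xi'(j)^{[N]}\qquad(j\in J)$$
given by full chains $\xi\equiv_{n,p_n}\xi'$. By Lemma 2.4(c) and the equality of age orders, these maps are well defined and injective. The two rows have the same profile. The constant chains on the roots show that $F_n$ is nonempty.

We will use the fact that records with equal $N$-truncations are $\equiv_{N-1,p}$-related for every $p$. This follows by induction on $N$, since $1$-truncations determine age orders.

Let $f\in F_{n+1}$ be given by $\xi,\xi'$, and let $\rho^{[N]}$ be any row of the first table. We find $\rho'\equiv_{n,p_n}\rho$ whose associated map agrees with $f$. If $\xi^{[N]}$ and $\rho^{[N]}$ have no common entry, apply Lemma 3.1 to the empty chains.

Otherwise, by Lemma 2.4(c), their common entries have the same age order in both rows. Let the youngest come from $a=\xi(i)$ and $b=\rho(i_1)$, and put $a'=\xi'(i)$. Since $a^{[N]}=b^{[N]}$, we have $b\equiv_{n+1,p_{n+1}}a'$. Apply Lemma 3.1 to the one-entry chains $i_1\mapsto b$ and $i_1\mapsto a'$. It gives $\rho'\equiv_{n,p_n}\rho$ with $\rho'(i_1)=a'$.

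Suppose $\xi(j)^{[N]}=\rho(j_1)^{[N]}$. We must show $\xi'(j)=\rho'(j_1)$. If this is the youngest common entry, both sides equal $a'$. If it is older, then $\xi(j)=\eta_a(j)$ and $\rho(j_1)=\eta_b(j_1)$. As $a^{[N]}=b^{[N]}$, the records $\eta_a(j)$ and $\eta_a(j_1)$ have the same stamp. Hence they are equal. The memories of $a$ and $a'$ have the same age order, so
$$\xi'(j)=\eta_{a'}(j)=\eta_{a'}(j_1)=\rho'(j_1).$$

Every guarded set lies within a row, so this proves the forth property from $F_{n+1}$ to $F_n$. The back property is symmetric. Applying these properties to rows inside the domain or range of $f$ shows that $f$ preserves every relation $R_\pi$ in both directions. Thus the maps in $F_1,\dots,F_{\ell+1}$ are partial isomorphisms, and these sets form a guarded $\ell$-bisimulation. ∎

**Theorem 3.2 (Characterization over Finite Models).** *Over finite $\Gamma$-models of a fixed finite vocabulary, a first-order formula is invariant under dependence bisimulations iff it is equivalent to an LFD-formula.*

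*Proof.* LFD-formulas are invariant. Conversely, let $\psi$ be invariant over finite $\Gamma$-models.

The construction $I(\mathfrak C,r_0)$ is a first-order interpretation with parameter $r_0$, depending only on $(V,\tau)$. A value is represented by a variable tag and a row. Equality of values, the relations in $\tau$ and the team are definable from profiles and equalities between entries. Hence there is a first-order sentence $\Psi$ about tables which says:

> for some initial row $r_0$, the formula $\psi$ holds at $\hat r_0$ in $I(\mathfrak C,r_0)$.

Let $q$ be its quantifier rank. Choose $\ell$ by Theorem 3.1, and then $N,p^*$ by Proposition 3.1.

Let $s,s'$ be assignments in two finite $\Gamma$-models with $s\equiv_{p^*}s'$. Build tables $\mathfrak B,\mathfrak B'$ from these models, using base patterns over $s,s'$ with the same labelling. The tables are guarded $\ell$-bisimilar. Theorem 3.1 gives finite tables $\mathfrak C,\mathfrak C'$, guarded bisimilar to them, that agree on $\Psi$.

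The table $\mathfrak B$ has exactly one initial row, and its world is $s$. So $\mathfrak C$ has an initial row, and every initial row $r_0$ of $\mathfrak C$ is matched with this one. By Proposition 2.1, $I(\mathfrak C,r_0)$ is a finite $\Gamma$-model in which $\hat r_0$ is bisimilar to $s$. The same holds on the primed side. Invariance now gives
$$s\models\psi\iff\mathfrak C\models\Psi\iff\mathfrak C'\models\Psi\iff s'\models\psi.$$
Thus, over finite $\Gamma$-models, $\psi$ defines a union of $\equiv_{p^*}$-classes. It is equivalent there to the finite disjunction of the LFD-formulas defining those classes. ∎

## 4 Conclusion

We have shown that LFD keeps the finite model property when arbitrary common variables are admitted in its quantifiers and dependence atoms. For every finite vocabulary and set of constraints, it also captures bisimulation-invariant first-order logic over finite models. Both results come from one encoding, in which dependence is inclusion of subtuples and every class of a common variable has a representative recognizable by equalities.

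Theorem B concerns a fixed finite collection of common variables, and assumes invariance under the bisimulations for that collection. We leave open the corresponding question for formulas assumed invariant only under bisimulations that respect all nested common variables at once. Our tables would then need unbounded width.

## A Complexity

**Proposition A.1.** *Deciding whether a given $\varphi$ is satisfiable in a $\Gamma$-model, with $\Gamma$ part of the input, is ExpTime-complete.*

*Proof.* By Proposition 1.1 and Theorem 2.1, it suffices to decide whether some type model has a type containing $\varphi$. Start with all types and with universal relations $\sim_X$. Repeat the following operations until nothing changes.

1. Refine each $\sim_X$ to the pairs satisfying the conclusions of (T1).
2. For each constraint $x=Y\sqcap Z$, intersect $\sim_x$ with the transitive closure of $\sim_Y\cup\sim_Z$.
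3. Delete the types lacking a witness for (T2) or (T4), and restrict the relations.

Each operation leaves equivalence relations. By induction, the types and related pairs of any type model survive every operation. The final structure satisfies (T1)–(T4). So it has a type containing $\varphi$ exactly when some type model does. There are $2^{O(n^2)}$ types and pairs, and every round except the last removes at least one. The procedure therefore takes exponential time.

For hardness, two-agent S5 with common knowledge is ExpTime-hard [10]. Take variables $x,y,z,v$ and the constraint $x=y\sqcap z$. Translate proposition letters as atoms $Pv$, the two knowledge operators as $\mathbb D_y$ and $\mathbb D_z$, and common knowledge as $\mathbb D_x$. A $\Gamma$-model is then an S5 model of the original formula whenever it satisfies the translation. Conversely, an S5 model yields a team in which $v$ records the world, $y$ and $z$ record its two equivalence classes, and $x$ records its connected component. ∎

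## References

[1] W. W. Armstrong. Dependency structures of data base relationships. *IFIP Congress*, 1974.

[2] A. Baltag and J. van Benthem. A simple logic of functional dependence. *Journal of Philosophical Logic* 50, 2021.

[3] A. Baltag and S. Smets. Learning what others know. *LPAR*, 2020. arXiv:2109.07255.

[4] V. Bárány, G. Gottlob and M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2), 2014.

[5] J. van Benthem, B. ten Cate and R. Koudijs. Local dependence and guarding. *Advances in Modal Logic*, 2022. arXiv:2206.06046.

[6] F. Canavoi and M. Otto. Common knowledge and multi-scale locality analysis in Cayley structures. *LICS*, 2017.

[7] S. Cosmadakis, P. Kanellakis and N. Spyratos. Partition semantics for relations. *Journal of Computer and System Sciences* 33, 1986.

[8] P. Crawley and R. P. Dilworth. *Algebraic Theory of Lattices*. Prentice-Hall, 1973.

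[9] E. Grädel and P. Pützstück. Logics of dependence and independence: the local variants. arXiv:2102.10368, 2021.

[10] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.

[11] R. Koudijs. Finite model property and bisimulation for LFD. *GandALF*, 2021. arXiv:2107.06042.

[12] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *Journal of the ACM* 59(1), 2012.

[13] P. Pudlák and J. Tůma. Every finite lattice can be embedded in a finite partition lattice. *Algebra Universalis* 10, 1980.

[14] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences* 77, 2011.

[15] E. Rosen. Modal logic over finite structures. *Journal of Logic, Language and Information* 6, 1997.

[16] C. Shi. Logic of (common or distributed)\* knowledge. arXiv:2511.22385, 2025.
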